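# Subspace aware recovery of low rank and jointly sparse signals with unknown clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-step recovery of a complex $n\times N$ matrix of rank $r$ with at most $k$ nonzero rows. Every column is observed through $t$ common measurements, which are assumed to reveal the row subspace, and $m$ further measurements. The existing guarantee needs a partition of the columns into $s$ clusters of rank $r$ to be known before sampling. We assume only that such a partition exists. For $n\ge 2k$ and $t\le 2k-r$, we show that a single design can identify every jointly $k$-sparse coefficient matrix, for every such row subspace, if and only if
$$t+s(m-r+1)\ \ge\ 2k-r+1 .$$
This noiseless threshold is attained by explicit Fourier samples, taken with a golden step or on a sufficiently long grid of prime length. The main tool is an extension of Chebotarëv's theorem from sparse vectors to jointly sparse subspaces. A non-Fourier design attains the same threshold in polynomial time. For Gaussian measurements with $sm\ge C(N+k\log(en/k))$, we also show that, with high probability, a convex program is stable in a weighted norm for all such row subspaces at once.

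*Index terms:* Low rank, joint sparsity, subspace designs, golden step sampling.

## I. INTRODUCTION

A dynamic image series can be arranged as a matrix with one frame per column. This matrix often has low rank, and its columns often share a small support. Two-step methods [2] exploit the low rank by learning the row subspace from measurements repeated in every frame, called navigators. The remaining unknowns then enter the measurements linearly.

Biswas, Dasgupta, Mudumbai and Jacob [1] analyzed this approach for jointly sparse matrices. They divide the frames into $s$ clusters and use one measurement matrix per cluster. If every cluster has rank $r$, the second step reduces to a multiple measurement vector (MMV) problem [3], [4]. With $t$ common rows and $m$ further rows per cluster, together forming a matrix of full spark, their main result [1, Theorem IV.1] gives uniqueness when
$$t+sm\ \ge\ 2k-r+1. \tag{1}$$
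The clusters, however, must be chosen before the data are seen. The experiments in [1] show that the choice matters: the partition that works best for cardiac cine data works worst for perfusion data. When $r\ge2$ and a suitable partition is not known, the theorem can be guaranteed to apply only with a single cluster. This costs $2k-r+1$ samples in every frame.

In this paper we remove the need to know the clusters. We first give a uniqueness condition for Fourier sampling in which the frames that share samples may have any rank (Theorem IV.1). It reduces to (1) for clusters of full rank. It also covers golden step sampling [5], where no frequency other than the navigators is ever repeated. For that pattern, $r-1$ more samples per frame than in (1) suffice for all partitions simultaneously, and no linear frame-wise design can solve the second step with fewer (Theorem IV.2). The Fourier results concern uniqueness from exact data, with sparsity in the pixel basis. Efficient and stable algorithms are obtained for other designs (Theorems IV.3 and IV.5). Whenever we recover the whole matrix, we assume, as [1] does, that the navigator data have rank $r$.

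Other work on frame-wise sensing uses independent random matrices and no navigators. Nayer and Vaswani [6] recover a fixed, incoherent, well conditioned matrix to accuracy $\epsilon$ from order $(n+N)r^2\log(1/\epsilon)$ Gaussian samples; see [7] for recent work on the multi-task form of the problem. Bahmani and Romberg [8] recover all low rank and jointly sparse matrices from order $r(N+k\log(n/k))$ measurements, but each measurement mixes different frames. Our guarantees for the second step are frame-wise and uniform over row subspaces, and their sample counts involve neither incoherence nor a condition number.

The closest mathematical precedent is the theory of subspace designs. Guruswami and Kopparty [9] counted zeros of a folded Wronskian to bound the rank that blocks of Vandermonde rows can lose on a subspace of dimension $\rho$. For blocks of $m\ge\rho$ rows, the total loss is at most $\rho(n-\rho)/(m-\rho+1)$ [10], [11]. Brakensiek, Chen, Dhar and Zhang [11] used Schubert varieties to show that this is optimal, and our converse builds on that idea. These bounds depend on the ambient dimension $n$. We replace $n$ by the size of the unknown support, while keeping actual Fourier rows. For $\rho=1$ and a prime grid, this is Chebotarëv's theorem, or equivalently Tao's uncertainty principle [12].

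## II. PRELIMINARIES AND OBJECTIVE

### A. Signal model

Let $\mathbf X=[\mathbf x_1\ \cdots\ \mathbf x_N]\in\mathbb C^{n\times N}$. A matrix is *jointly $k$-sparse* if it has at most $k$ nonzero rows. We call a matrix of rank $r$ *$s$-spread* if its columns can be partitioned into $s$ sets, each of rank $r$.

**Standing Assumption:** $\mathbf X$ has rank $r\ge1$, is jointly $k$-sparse, and is $s$-spread.

Thus $r\le k$ and $N\ge rs$ throughout. This is the signal class of [1]. Here the partition is available neither to the designer nor to the decoder.

### B. Two-step recovery scheme

The data are
$$\mathbf Z=\boldsymbol\Phi\mathbf X,\qquad \mathbf y_j=\mathbf A_j\mathbf x_j,\quad j=1,\dots,N, \tag{2}$$
where $\boldsymbol\Phi\in\mathbb C^{t\times n}$. Suppose that
$$\operatorname{rank}(\boldsymbol\Phi\mathbf X)=r, \tag{3}$$
a condition that can be checked from the data.

1. Step 1 computes $\mathbf Q=[\mathbf q_1\ \cdots\ \mathbf q_N]\in\mathbb C^{r\times N}$, whose rows are a basis of the row space of $\mathbf Z$. Every matrix of rank at most $r$ with navigator data $\mathbf Z$ has this row space. It therefore factors as $\mathbf P\mathbf Q$, with the same nonzero rows as $\mathbf P\in\mathbb C^{n\times r}$. Since $\mathbf X$ is $s$-spread, so is $\mathbf Q$.
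2. Step 2 determines $\mathbf P$ from $\mathbf Q$ and (2).

The symbol $\mathbf Q$ always denotes an $r\times N$ matrix of rank $r$. We call a design $(\boldsymbol\Phi,\mathbf A_1,\dots,\mathbf A_N)$ **universal** if, for every $s$-spread $\mathbf Q$, distinct jointly $k$-sparse matrices $\mathbf P$ give distinct measurements of $\mathbf P\mathbf Q$. Our objective is to find the smallest universal design.

No rank condition is placed on $\mathbf P$ in this definition. This is useful in Cartesian imaging with a fully sampled readout. There Step 2 splits into one-dimensional problems that share $\mathbf Q$, and their coefficient matrices may have rank below $r$.

### C. Fourier sampling

We call $\zeta$ on the unit circle *admissible* in either of the following cases.

- **(T)** $\zeta$ is transcendental. Frequencies are indexed by $\Gamma=\mathbb Z$.
- **(P)** $\zeta$ is a primitive $p$-th root of unity for a prime $p\ge n$. Frequencies are indexed by $\Gamma=\mathbb Z/p\mathbb Z$.

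By the Gelfond–Schneider theorem, case (T) includes the exact golden step $\zeta=e^{2\pi i\theta}$, $\theta=(\sqrt5-1)/2$. We fix an admissible $\zeta$ and put
$$\hat h(f)=\sum_{l=0}^{n-1}h_l\,\zeta^{lf},\qquad \mathbf h\in\mathbb C^n,\quad f\in\Gamma .$$
For a finite $\Omega\subseteq\Gamma$, let $\mathbf F_\Omega$ be the matrix of the map $\mathbf h\mapsto(\hat h(f))_{f\in\Omega}$. A *band* of length $m$ is a set $[u,u+m)=\{u,\dots,u+m-1\}$ of $m$ distinct elements of $\Gamma$. In golden step sampling, a band consists of $m$ successive acquisitions.

## III. SUFFICIENT CONDITIONS FOR SUBSPACE ESTIMATION (STEP 1)

Both steps depend on how much rank a jointly sparse subspace can lose on Fourier bands.

*Theorem III.1.* Let $\zeta$ be admissible. Let $\mathcal V\subseteq\mathbb C^n$ be a subspace of dimension $\rho\ge1$ whose elements are supported on a common set of $K$ indices.

(a) With $\nu(u)=\dim(\mathcal V\cap\ker\mathbf F_{[u,u+\rho)})$,
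$$\sum_{u\in\Gamma}\nu(u)\ \le\ \rho(K-\rho). \tag{4}$$

(b) If $\Omega_1,\dots,\Omega_c$ are pairwise disjoint bands of lengths $m_i$, and $d_i=\dim(\mathcal V\cap\ker\mathbf F_{\Omega_i})$, then
$$\sum_{i=1}^c d_i\,(m_i-\rho+d_i)\ \le\ \rho(K-\rho). \tag{5}$$

The proof is in Appendix A. Every term of (5) is nonnegative, because $\mathbf F_{\Omega_i}$ has rank $\rho-d_i\le m_i$ on $\mathcal V$. Some restriction on $\zeta$ is necessary: for even $n$ and $\zeta=e^{2\pi i/n}$, a vector with two nonzero entries can have $n/2$ vanishing Fourier coefficients.

In [1], condition (3) is proved either with at least $k$ navigators, or for almost all $\boldsymbol\Phi$, or for almost all $\mathbf X$. Applying (4) to the column space of $\mathbf X$ gives a statement for every $\mathbf X$ and only $r$ Fourier navigators.

*Corollary III.2.* Let $\mathbf X$ be jointly $k$-sparse of rank $r$. Then $\boldsymbol\Phi=\mathbf F_{[u,u+r)}$ satisfies (3) for all but at most $r(k-r)$ values of $u\in\Gamma$.

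Some hypothesis such as (3) is unavoidable when a frame has fewer than $k$ samples. In that case the samples of the frame annihilate a nonzero $k$-sparse vector $\mathbf h$. If the column space of $\mathbf X$ contains $\mathbf h$, adding a small multiple of $\mathbf h$ to that frame preserves both the standing assumption and the data.

## IV. CONDITIONS FOR SUBSPACE AWARE RECOVERY (STEP 2)

Let $\boldsymbol\Phi=\mathbf F_{\Omega_0}$, where $\Omega_0$ is a set of $t$ frequencies. Let $\Omega_1,\dots,\Omega_c$ be bands of lengths $m_i$, disjoint from each other and from $\Omega_0$. Band $\Omega_i$ is acquired in an arbitrary set of frames $\mathcal J_i$, and these sets may overlap. Since bands of length one are allowed, every sampling pattern on $\Gamma$ can be described in this way.

Let $\mathbf Q_i$ consist of the columns of $\mathbf Q$ indexed by $\mathcal J_i$. For $\mathbf G\in\mathbb C^{\rho\times r}$ of rank $\rho\ge1$, define
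$$\lambda(\mathbf G)=\frac1\rho\sum_{i=1}^c r_i\,(m_i-\rho+r_i)_+,\qquad r_i=\operatorname{rank}(\mathbf G\mathbf Q_i), \tag{6}$$
where $x_+=\max(x,0)$.

*Theorem IV.1.* Let $\zeta$ be admissible. Let $\mathbf X$ be jointly $k$-sparse of rank $r$, and let (3) hold. Suppose that
$$t+\lambda(\mathbf G)>2k-r \tag{7}$$
for every $1\le\rho\le r$ and every $\mathbf G\in\mathbb C^{\rho\times r}$ of rank $\rho$. Then $\mathbf X$ is the only jointly $k$-sparse matrix of rank at most $r$ with these samples.

The proof is in Appendix B. If every $\mathbf Q_i$ has rank $r$, then $r_i=\rho$ and (7) becomes $t+\sum_i m_i\ge2k-r+1$. For admissible Fourier sampling, Theorem IV.1 therefore contains the main theorem of [1]. It also accounts for rank deficient groups of frames, down to single frames.

### A. Measurements required when the clusters are unknown

The *sequential design* gives each frame its own band of length $m$, so that $c=N$ and $\mathbf A_j=\mathbf F_{\Omega_j}$. For example, one can take
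$$\Omega_0=[0,t),\qquad \Omega_j=[\,t+(j-1)m,\ t+jm\,).$$
In case (P), disjointness requires $p\ge t+Nm$. The following is our main result.

*Theorem IV.2.* Let $n\ge2k$ and $t\le2k-r$, and let each $\mathbf A_j$ have $m$ rows.

(a) If
$$t+s(m-r+1)\ \ge\ 2k-r+1, \tag{8}$$
then every sequential design with admissible $\zeta$ is universal. In particular, it identifies every $\mathbf X$ that satisfies the standing assumption and (3), among all jointly $k$-sparse matrices of rank at most $r$.

(b) If (8) fails, then no choice of $\boldsymbol\Phi\in\mathbb C^{t\times n}$ and $\mathbf A_j\in\mathbb C^{m\times n}$ is universal.

(c) Suppose that $t\le2k-2r$ and $t+s(m-r+1)\le2k-2r$. For any design with $\operatorname{rank}\boldsymbol\Phi\ge r$, there are two distinct matrices with the same measurements, both satisfying the standing assumption and (3).

The proof is in Appendix C. By (a) and (b), the smallest universal design has exactly
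$$m=r-1+\Big\lceil\frac{2k-r+1-t}{s}\Big\rceil , \tag{9}$$
which is $r-1$ more than (1) requires with known clusters. By (c), when $r\le t\le 2k-2r$, restricting attention to matrices of rank exactly $r$ that satisfy (3) can save at most $\lceil r/s\rceil$ samples per frame.

For $t=r$ and $N=rs$, the total number of samples in (9) obeys
$$N(t+m)\ \le\ 2r(N+k-r).$$
The right side is twice the number of degrees of freedom. As an example, take $r=10$ and $k=N=1000$. Then (1) asks for 30 samples per frame if the clusters are known, and for 1991 with a single cluster. The sequential design uses 39.

### B. Recovery in polynomial time at the threshold

Theorem IV.2 does not provide an efficient decoder. One is available if the measurements may be linear combinations of Fourier samples of the same frame. We use a nested construction, in the spirit of [8]. Let $\mathbf B_j$ consist of the first $2k$ columns of $\mathbf F_{\Omega_j}$ in a sequential design, and set
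$$\boldsymbol\Phi=\mathbf B_0\mathbf F_{[0,2k)},\qquad \mathbf A_j=\mathbf B_j\mathbf F_{[0,2k)}. \tag{10}$$

*Theorem IV.3.* Under the hypotheses of Theorem IV.2(a), the design (10) is universal. Given any $s$-spread $\mathbf Q$ and exact measurements, every jointly $k$-sparse $\mathbf P$ can be computed with polynomially many arithmetic operations and zero tests.

The proof is in Appendix D.

### C. Guarantees for $\ell_1$ minimization

The $\ell_1$ analysis of [1] needs every cluster to be known and well conditioned. We instead weight the frames after Step 1. For weights $\beta_j>0$, define
$$\mathbf M=\sum_j\beta_j^2\,\mathbf q_j\mathbf q_j^H,\qquad \ell_j=\beta_j^2\,\mathbf q_j^H\mathbf M^{-1}\mathbf q_j .$$
Start with all $\beta_j=1$. As long as some $\ell_j$ exceeds $2/s$, halve one such $\beta_j^2$ and recompute. This is a version of the leverage score reweighting of Cohen et al. [13], and is related to Forster's transform [14].

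*Lemma IV.4.* Let $\mathbf Q$ be $s$-spread with $\mathbf Q\mathbf Q^H=\mathbf I$. Choose any $s$ disjoint bases among its columns, and let $\gamma$ be the geometric mean of their squared absolute determinants. The procedure stops after at most $4s\log(1/\gamma)$ halvings.

The procedure itself does not use these bases. With the resulting weights, we solve the convex program
$$\hat{\mathbf P}\in\arg\min_{\mathbf P'}\ \sum_{j=1}^N\beta_j\Big(\frac{\|\mathbf P'\mathbf q_j\|_1}{\sqrt k}+\frac8m\,\|\mathbf y_j-\mathbf A_j\mathbf P'\mathbf q_j\|_1\Big). \tag{11}$$
Let $\sigma_k(\mathbf x)$ denote the $\ell_1$ distance from $\mathbf x$ to the set of $k$-sparse vectors.

*Theorem IV.5.* There is an absolute constant $C$ with the following property. Let the real and imaginary parts of all entries of the $\mathbf A_j\in\mathbb C^{m\times n}$ be independent standard Gaussians. Put $L=N+k\log(en/k)$, and suppose that $sm\ge CL$. Then, with probability at least $1-e^{-L}$,
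$$\sum_j\beta_j\|(\hat{\mathbf P}-\mathbf P)\mathbf q_j\|_2\ \le\ \sum_j\beta_j\Big(\frac5m\|\mathbf y_j-\mathbf A_j\mathbf P\mathbf q_j\|_1+\frac{\sigma_k(\mathbf P\mathbf q_j)}{\sqrt k}\Big) \tag{12}$$
holds simultaneously for all $s$-spread $\mathbf Q$, all positive weights with $\max_j\ell_j\le2/s$, all data $\mathbf y_j$, and all $\mathbf P\in\mathbb C^{n\times r}$.

Both results are proved in Appendix E. With exact data, the right side of (12) vanishes at the true $\mathbf P$. A single draw of the $\mathbf A_j$ therefore recovers every $\mathbf X$ that satisfies the standing assumption and (3). For $t=r$ and $N=O(rs)$, this takes $O(r(N+k\log(en/k)))$ samples, the order obtained in [8] by mixing frames. The error in (12) is weighted, and the weights all equal one when $\mathbf Q\mathbf Q^H=\mathbf I$ and $\max_j\|\mathbf q_j\|_2^2\le2/s$.

Uniformity in $\mathbf Q$ also accommodates noisy navigators. Suppose that we observe $\mathbf Z+\mathbf N$, and take $\mathbf Q$ from its best rank $r$ approximation $\mathbf Z_r$. Let $\mathbf U$ be an orthonormal basis of the column space of $\mathbf X$, and define $\mathbf P$ by $\mathbf P\mathbf Q=\mathbf U(\boldsymbol\Phi\mathbf U)^\dagger\mathbf Z_r$. Then $\mathbf P$ is jointly $k$-sparse. Under (3), the inequality $\|\mathbf Z-\mathbf Z_r\|_F\le2\|\mathbf N\|_F$ gives
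$$\|\mathbf X-\mathbf P\mathbf Q\|_F\le \frac{2\|\mathbf N\|_F}{\sigma_{\min}(\boldsymbol\Phi\mathbf U)} .$$
The bound (12) applies to this $\mathbf P$ whenever the estimated $\mathbf Q$ is $s$-spread.

## V. CONCLUSION

The second step of two-step recovery does not require knowledge of the clusters. We determined the exact number of samples per frame needed to handle all partitions with one design, and showed that sequential Fourier sampling attains it in the absence of noise. We make no claim about the conditioning of this Fourier design. Whether it can be decoded efficiently at the threshold (8) is left open.

## APPENDIX: PROOFS

### A. Proof of Theorem III.1

We reduce modulo $\zeta-1$, as in proofs of Chebotarëv's theorem [12], but apply the reduction to an entire subspace. This turns exponential sums with $K$ terms into polynomials of degree less than $K$. We then count zeros of a determinant, following [9].

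*Proof of (a).* It suffices to bound the sum over a finite set of values of $u$. We may represent these by nonnegative integers. In case (P), choose such representatives. In case (T), multiply each coordinate $h_l$ by $\zeta^{-lu_0}$ for a large $u_0$, which translates the frequencies and preserves the support.

*1) Change of basis.* Let $R=\mathbb Z[\zeta]$. Write the support as $\{l_0,\dots,l_{K-1}\}$ and put $z_i=\zeta^{l_i}$. These numbers are distinct. The polynomials $\pi_b(z)=\prod_{i<b}(z-z_i)$ are monic over $R$. Hence for every integer $f\ge0$ there are $e_b(f)\in R$ such that
$$z^f\equiv\sum_{b=0}^{K-1}e_b(f)\,\pi_b(z)\pmod{\pi_K(z)}. \tag{13}$$
Modulo $\zeta-1$, the polynomial $\pi_b$ becomes $(z-1)^b$. Therefore
$$e_b(f)\equiv\binom fb\pmod{\zeta-1}. \tag{14}$$
Evaluating (13) at the $z_i$ gives, for $\mathbf h\in\mathcal V$,
$$\hat h(f)=\sum_{b=0}^{K-1}c_b(\mathbf h)\,e_b(f),\qquad c_b(\mathbf h)=\sum_i h_{l_i}\pi_b(z_i). \tag{15}$$
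The matrix $[\pi_b(z_i)]$ is triangular with nonzero diagonal. So the linear map $\mathbf h\mapsto\mathbf c(\mathbf h)\in\mathbb C^K$ is injective on $\mathcal V$.

*2) Reduction.* The quotient $R/(\zeta-1)$ is $\mathbb Z$ in case (T) and $\mathbb Z/p\mathbb Z$ in case (P). In particular, $(\zeta-1)$ is a prime ideal.

We use Chevalley's extension theorem [16, Theorem 10.2]: for a subring $R$ of a field and a prime ideal $\mathfrak p$ of $R$, the field has a valuation ring $\mathcal O\supseteq R$ whose maximal ideal $\mathfrak m$ satisfies $\mathfrak m\cap R=\mathfrak p$. Apply it to $R\subset\mathbb C$ and $\mathfrak p=(\zeta-1)$, and let $\Bbbk=\mathcal O/\mathfrak m$. Then $\Gamma$ embeds in $\Bbbk$. The integers $1,\dots,K-1$ are invertible in $\Bbbk$, since $K\le n\le p$ in case (P).

For a subspace $\mathcal V'\subseteq\mathcal V$, define
$$\overline{\mathcal V'}=\Big\{\sum_{b<K}\bar c_b\binom yb\ :\ \mathbf c\in\mathbf c(\mathcal V')\cap\mathcal O^K\Big\}\subseteq\Bbbk[y],$$
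where $\bar c_b$ is the residue of $c_b$ modulo $\mathfrak m$.

We claim that $\dim_\Bbbk\overline{\mathcal V'}=\dim_{\mathbb C}\mathcal V'$. Take a basis matrix of $\mathbf c(\mathcal V')$, choose a nonzero maximal minor of least valuation, and change basis so that the corresponding submatrix is the identity. By Cramer's rule, all entries now lie in $\mathcal O$. Because of the identity submatrix, the columns generate $\mathbf c(\mathcal V')\cap\mathcal O^K$ over $\mathcal O$ and remain independent modulo $\mathfrak m$. This proves the claim.

Clearly $\overline{\mathcal V'}\subseteq\overline{\mathcal V}$. Moreover, if $\hat h(f)=0$ for all $\mathbf h\in\mathcal V'$, then (14) and (15) show that every element of $\overline{\mathcal V'}$ vanishes at $y=f$.

*3) Counting zeros.* Choose a basis $g_1,\dots,g_\rho$ of $\overline{\mathcal V}$ consisting of monic polynomials of degrees $n_1<\dots<n_\rho\le K-1$. Define
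$$W(y)=\det\,[\,g_a(y+b)\,]_{1\le a\le\rho,\ 0\le b<\rho}.$$
Let $\nabla g(y)=g(y+1)-g(y)$. Column operations give $W=\det[\nabla^bg_a]$. The polynomial $\nabla^bg_a$ is zero if $b>n_a$. Otherwise its leading term is $n_a(n_a-1)\cdots(n_a-b+1)\,y^{n_a-b}$.

It follows that $W$ has degree at most $\sum_an_a-\binom\rho2$, and that the coefficient of this power is
$$\det\,[\,n_a(n_a-1)\cdots(n_a-b+1)\,]=\prod_{a<a'}(n_{a'}-n_a).$$
This product is nonzero in $\Bbbk$. Hence $W\ne0$ and
$$\deg W\le\sum_{a=1}^\rho(K-a)-\binom\rho2=\rho(K-\rho).$$

By part 2), $\overline{\mathcal V}$ contains $\nu(u)$ independent polynomials that vanish at $u,\dots,u+\rho-1$. Extending them to a basis changes $W$ only by a nonzero constant, and makes $\nu(u)$ rows of the determinant divisible by $y-u$. So $(y-u)^{\nu(u)}$ divides $W$. Distinct elements of $\Gamma$ are distinct in $\Bbbk$, and (4) follows. $\square$

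*Proof of (b).* Put $\kappa_i=\rho-d_i$. The functionals $\mathbf h\mapsto\hat h(f)$ with $f\in\Omega_i$, restricted to $\mathcal V$, span a space of dimension $\kappa_i$. Let $w_i(u)$ be the number of elements of $\Omega_i$ in the window $[u,u+\rho)$. These elements contribute at most $\min(w_i(u),\kappa_i)$ to the rank of $\mathbf F_{[u,u+\rho)}$ on $\mathcal V$. As the bands are disjoint,
$$\nu(u)\ge\sum_i\,(w_i(u)-\kappa_i)_+ . \tag{16}$$

Fix $i$ with $d_i\ge1$, and list $\Omega_i$ in order. The list contains $m_i-\kappa_i$ runs of $\kappa_i+1$ successive elements. Each run lies in at least $\rho-\kappa_i=d_i$ windows. A window that contains $e\ge1$ of these runs has $w_i(u)\ge\kappa_i+e$. Double counting gives
$$\sum_{u\in\Gamma}(w_i(u)-\kappa_i)_+\ \ge\ d_i(m_i-\kappa_i).$$
Summing over $i$ and using (16) and (4) proves (5). $\square$

### B. Proof of Theorem IV.1

*Proof.* We first consider any nonzero $\boldsymbol\Delta\in\mathbb C^{n\times r}$ such that all samples of $\boldsymbol\Delta\mathbf Q$ vanish. Let it have rank $\rho$ and $K$ nonzero rows. Factor it as $\boldsymbol\Delta=\mathbf U\mathbf G$, with $\mathbf U\in\mathbb C^{n\times\rho}$ and $\mathbf G\in\mathbb C^{\rho\times r}$ both of rank $\rho$. We claim that
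$$t+\lambda(\mathbf G)\le K-\rho. \tag{17}$$

Let $\mathcal V$ be the range of $\mathbf U$. Since $\mathbf Q$ has full row rank, $\mathcal V\subseteq\ker\boldsymbol\Phi$. Each frequency of $\Omega_0$, viewed as a band of length one, thus contributes $\rho$ to the left side of (5). For $i\ge1$, the space $\mathcal V\cap\ker\mathbf F_{\Omega_i}$ contains the range of $\mathbf U\mathbf G\mathbf Q_i$, so $d_i\ge r_i$. The function $d\mapsto d(m_i-\rho+d)_+$ is nondecreasing for $d\ge0$. Hence (5) implies (17).

Now suppose that a second jointly $k$-sparse matrix of rank at most $r$ has the same samples as $\mathbf X=\mathbf P\mathbf Q$. By (3), it equals $\mathbf P'\mathbf Q$ with $\mathbf P'$ jointly $k$-sparse. Take $\boldsymbol\Delta=\mathbf P-\mathbf P'$, and let $S$ and $S'$ be the row supports of $\mathbf P$ and $\mathbf P'$.

As in the MMV setting [3], [4], the rank forces the supports to overlap. Indeed, $\mathbf P$ is injective and agrees with $\mathbf P'$ on $\ker\boldsymbol\Delta$. So $\mathbf P(\ker\boldsymbol\Delta)$ has dimension $r-\rho$ and is supported on $S\cap S'$. Therefore
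$$K\le|S\cup S'|\le2k-(r-\rho).$$
Then (17) gives $t+\lambda(\mathbf G)\le2k-r$, which contradicts (7). $\square$

### C. Proof of Theorem IV.2

*Proof of (a).* Since $t\le2k-r$, condition (8) forces $m\ge r$. Let $\mathbf Q$ be $s$-spread. Suppose that $\boldsymbol\Delta\ne0$ has at most $2k$ nonzero rows and that all samples of $\boldsymbol\Delta\mathbf Q$ vanish. Factor $\boldsymbol\Delta=\mathbf U\mathbf G$ as above.

On each of the $s$ clusters of $\mathbf Q$, the matrix $\mathbf G\mathbf Q$ has rank $\rho$. It therefore has at least $\rho s$ nonzero columns in all, and (6) gives $\lambda(\mathbf G)\ge s(m-\rho+1)$. By (8),
$$t+\lambda(\mathbf G)\ \ge\ t+s(m-r+1)+s(r-\rho)\ \ge\ 2k-\rho+1 .$$
This contradicts (17). The difference of two jointly $k$-sparse matrices has at most $2k$ nonzero rows, so the design is universal. The statement about $\mathbf X$ follows from Section II-B. $\square$

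The other two parts rest on the following lemma.

*Lemma A.1.* Consider any design, and any set $T$ of $K$ row indices such that $t\le K-r$ and $t+s(m-r+1)\le K-r$. There are an $s$-spread $\mathbf Q$ and a nonzero $\boldsymbol\Delta\in\mathbb C^{n\times r}$, supported on $T$, such that all measurements of $\boldsymbol\Delta\mathbf Q$ vanish.

*Proof.* Choose a subspace $\mathcal W\subseteq\ker\boldsymbol\Phi$ of dimension $v=K-t\ge r$, supported on $T$. We first find an $r$-dimensional $\mathcal V\subseteq\mathcal W$ that meets $\ker\mathbf A_j$ nontrivially for $j=1,\dots,rs$. If $m<r$, any $\mathcal V$ will do.

Otherwise put $a=m-r+1\ge1$, so that $sa\le v-r$. Choose $\mathcal L_j\subseteq\mathcal W\cap\ker\mathbf A_j$ of dimension $v-m=v-r+1-a\ge1$. We use the following facts about the Grassmannian of $r$-dimensional subspaces of $\mathcal W$ [17, Section 9.4].

- Its cohomology has a basis of Schubert classes, indexed by the Young diagrams that fit in an $r\times(v-r)$ rectangle.
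- The subspaces that meet $\mathcal L_j$ nontrivially form a closed subvariety. Its class $\omega_a$ is indexed by a single row of $a$ boxes.
- By Pieri's rule, multiplying a Schubert class by $\omega_a$ gives the sum over all diagrams in the rectangle obtained by adding $a$ boxes, no two in one column.

The $r\times sa$ diagram fits in the rectangle. It can be built row by row in $rs$ steps, each adding $a$ boxes to a single row. Hence $\omega_a^{rs}\ne0$. Closed subvarieties with empty intersection have classes with product zero, so the $rs$ subvarieties have a common point $\mathcal V$.

Pick nonzero vectors $\mathbf h_j\in\mathcal V\cap\ker\mathbf A_j$ for $j\le rs$. Among the nonzero subspaces $\mathcal V'\subseteq\mathcal V$ satisfying
$$\#\{j:\mathbf h_j\in\mathcal V'\}\ge s\dim\mathcal V',$$
choose one of least dimension $\rho$. Such subspaces exist, since $\mathcal V$ is one. Let $J$ be a set of exactly $s\rho$ indices with $\mathbf h_j\in\mathcal V'$. By minimality,
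$$|I|\le s\,\dim\operatorname{span}\{\mathbf h_j:j\in I\}\qquad\text{for all } I\subseteq J.$$
By the Rado–Horn theorem [18], a finite family of vectors satisfying these inequalities can be partitioned into $s$ linearly independent sets. Since $|J|=s\rho$, each of these sets is a basis of $\mathcal V'$.

Let $\mathbf U$ be a basis matrix of $\mathcal V'$, and put $\boldsymbol\Delta=[\mathbf U\ \ \mathbf 0]\in\mathbb C^{n\times r}$. For $j\in J$, let $\mathbf q_j\in\mathbb C^\rho\times\{\mathbf 0\}$ satisfy $\boldsymbol\Delta\mathbf q_j=\mathbf h_j$. To the other $s(r-\rho)$ indices $j\le rs$, assign the last $r-\rho$ coordinate vectors of $\mathbb C^r$, each $s$ times. Put $\mathbf q_j=\mathbf 0$ for $j>rs$. Then $\mathbf Q$ is $s$-spread, $\boldsymbol\Phi\boldsymbol\Delta=\mathbf 0$, and $\mathbf A_j\boldsymbol\Delta\mathbf q_j=\mathbf 0$ for every $j$. $\square$

*Proof of (b).* Apply Lemma A.1 with $K=2k$. Splitting $T$ into halves expresses $\boldsymbol\Delta$ as the difference of two distinct jointly $k$-sparse matrices with equal measurements. $\square$

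*Proof of (c).* Let $T_0$ index $r$ independent columns of $\boldsymbol\Phi$. Choose $T_1$ and $T_2$ of size $k-r$ so that the three sets are disjoint. Apply Lemma A.1 to their union, which has size $2k-r$.

Let $\boldsymbol\Delta_1$ agree with $\boldsymbol\Delta$ on the rows in $T_1$ and vanish elsewhere. Let $\mathbf E_0\in\mathbb C^{n\times r}$ be the identity on the rows in $T_0$ and vanish elsewhere. Set
$$\mathbf P=\boldsymbol\Delta_1+\alpha\mathbf E_0,\qquad \mathbf P'=\mathbf P-\boldsymbol\Delta .$$
These are supported on $T_0\cup T_1$ and $T_0\cup T_2$ respectively, so both are jointly $k$-sparse. For large $\alpha$, the matrix $\boldsymbol\Phi\mathbf P=\boldsymbol\Phi\mathbf P'$ has rank $r$. Then $\mathbf P\mathbf Q$ and $\mathbf P'\mathbf Q$ have all the required properties. $\square$

### D. Proof of Theorem IV.3

*Proof.* Put $\mathbf Y=\mathbf F_{[0,2k)}\mathbf P\in\mathbb C^{2k\times r}$. The data are $\mathbf B_0\mathbf Y\mathbf Q$ and the vectors $\mathbf B_j\mathbf Y\mathbf q_j$. This linear map of $\mathbf Y$ is injective. Indeed, a nonzero element of its kernel, padded with zero rows, would be a matrix $\boldsymbol\Delta$ of the kind excluded in the proof of Theorem IV.2(a). Gaussian elimination therefore yields $\mathbf Y$.

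Each column of $\mathbf Y$ lists $2k$ consecutive values of an exponential sum with at most $k$ terms, whose nodes are among the distinct numbers $1,\zeta,\dots,\zeta^{n-1}$. Prony's method recovers the corresponding column of $\mathbf P$. It finds the minimal annihilating polynomial from Hankel systems, evaluates it at the $n$ nodes to locate the support, and solves a Vandermonde system for the entries. $\square$

### E. Proofs of Lemma IV.4 and Theorem IV.5

*Proof of Lemma IV.4.* Initially $\det\mathbf M=1$. Halving $\beta_j^2$ multiplies $\det\mathbf M$ by $1-\ell_j/2\le e^{-1/s}$. After $\tau$ halvings we thus have $\log\det\mathbf M\le-\tau/s$.

For each of the $s$ disjoint bases $I$, the Cauchy–Binet formula gives
$$\det\mathbf M\ge\big|\det[\mathbf q_j]_{j\in I}\big|^2\prod_{j\in I}\beta_j^2 .$$
All $\beta_j$ are at most one, and $\prod_j\beta_j^2=2^{-\tau}$. Taking the geometric mean over the bases gives $\log\det\mathbf M\ge\log\gamma-(\tau/s)\log2$. Hence
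$$\tau\le \frac{s\log(1/\gamma)}{1-\log2}\le4s\log(1/\gamma).\qquad\square$$

*Proof of Theorem IV.5.* We take $C=112^2$, with no attempt at optimization.

*1) An event that does not involve $\mathbf Q$.* Let $\mathcal B$ be the convex hull of the matrices $\mathbf v\mathbf w^T$, where $\mathbf v\in\mathbb C^n$ is $k$-sparse, $\mathbf w\in\mathbb C^N$, and both have Euclidean norm at most one. Write $\mathbf a_{jl}^T$ for the rows of $\mathbf A_j$, and $\mathbf e_j$ for the columns of a matrix $\mathbf E$. Define
$$\Psi=\sup_{\mathbf E\in\mathcal B}\ \frac1m\sum_{j,l}\Big(\sqrt{2/\pi}\,\|\mathbf e_j\|_2-|\operatorname{Re}(\mathbf a_{jl}^T\mathbf e_j)|\Big).$$
For fixed $\mathbf E$, the summands are independent and centered. Symmetrization and the contraction principle [19] give
$$\mathbb E\Psi\le\frac2m\,\mathbb E\sup_{\mathbf E\in\mathcal B}\sum_{j,l}\varepsilon_{jl}\operatorname{Re}(\mathbf a_{jl}^T\mathbf e_j)=\frac2{\sqrt m}\,\mathbb E\max_{|S|=k}\|\boldsymbol\Xi_S\|_{\rm op}.$$
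Here the $\varepsilon_{jl}$ are independent random signs, $\boldsymbol\Xi\in\mathbb C^{n\times N}$ has independent entries distributed like those of $\mathbf A_j$, and $\boldsymbol\Xi_S$ consists of its rows in $S$.

We use three standard Gaussian estimates [15]. A real standard Gaussian $k\times N$ matrix has expected operator norm at most $\sqrt k+\sqrt N$. The expected maximum of $M$ centered $1$-Lipschitz functions of a standard Gaussian vector is at most $\sqrt{2\log M}$. Each such function exceeds $x>0$ with probability at most $e^{-x^2/2}$. The first two give
$$\mathbb E\max_{|S|=k}\|\boldsymbol\Xi_S\|_{\rm op}\le2(\sqrt k+\sqrt N)+\sqrt{2k\log(en/k)}\le3\sqrt{2L}.$$
Since $\|\mathbf E\|_F\le1$ on $\mathcal B$, the function $\Psi$ is $m^{-1/2}$-Lipschitz. The third estimate then shows that
$$\Psi\le7\sqrt{2L/m} \tag{18}$$
with probability at least $1-e^{-L}$. The rest of the proof is deterministic on this event.

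*2) Using the weights.* Let $\tilde{\mathbf Q}=\mathbf Q\operatorname{diag}(\beta_1,\dots,\beta_N)$ and $\mathbf E=(\hat{\mathbf P}-\mathbf P)\tilde{\mathbf Q}$. Put
$$a=\frac1{\sqrt k}\sum_j\|\mathbf e_j\|_1,\qquad b=\sum_j\|\mathbf e_j\|_2,\qquad D=\frac1m\sum_j\|\mathbf A_j\mathbf e_j\|_1 .$$
The orthogonal projector $\boldsymbol\Pi=\tilde{\mathbf Q}^H\mathbf M^{-1}\tilde{\mathbf Q}$ satisfies $\mathbf E=\mathbf E\boldsymbol\Pi$. Thus $\mathbf E=\sum_j\mathbf e_j\boldsymbol\Pi_{j,:}$, and the row $\boldsymbol\Pi_{j,:}$ has norm $\sqrt{\ell_j}\le\sqrt{2/s}$.

Split each $\mathbf e_j$ into blocks of $k$ entries, in decreasing order of modulus. Every block after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$ norm of its predecessor. So the Euclidean norms of the blocks sum to at most $\|\mathbf e_j\|_2+\|\mathbf e_j\|_1/\sqrt k$. Consequently $\mathbf E\in\sqrt{2/s}\,(a+b)\,\mathcal B$. By (18) and homogeneity,
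$$\sqrt{2/\pi}\;b-D\le14\sqrt{L/(sm)}\;(a+b)\le\tfrac18(a+b).$$
Since $\sqrt{2/\pi}-\tfrac18>\tfrac23$, we obtain
$$b\le\tfrac32D+\tfrac3{16}a. \tag{19}$$

*3) Using optimality.* We finish with the usual null space argument [15]. Define
$$\eta=\frac1m\sum_j\beta_j\|\mathbf y_j-\mathbf A_j\mathbf P\mathbf q_j\|_1,\qquad \sigma=\frac1{\sqrt k}\sum_j\beta_j\sigma_k(\mathbf P\mathbf q_j),$$
and let $\hat\eta$ be $\eta$ with $\hat{\mathbf P}$ in place of $\mathbf P$. Then $D\le\eta+\hat\eta$. For any vectors $\mathbf x$ and $\mathbf e$, separating the $k$ largest entries of $\mathbf x$ gives
$$\|\mathbf x+\mathbf e\|_1-\|\mathbf x\|_1\ge\|\mathbf e\|_1-2\sqrt k\,\|\mathbf e\|_2-2\sigma_k(\mathbf x).$$
Apply this with $\mathbf x=\beta_j\mathbf P\mathbf q_j$ and $\mathbf e=\mathbf e_j$, and sum over $j$. The optimality of $\hat{\mathbf P}$ in (11) yields
$$a\le2b+2\sigma+8(\eta-\hat\eta).$$
Substituting into (19) gives $\tfrac58b\le3\eta+\tfrac38\sigma$. Hence $b\le5\eta+\sigma$, which is (12). $\square$
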